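# On the Limits of Small-Noise Feedback Laws That Do Not Know the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking horizon Model Predictive Control (MPC) needs no knowledge of the noise level $\epsilon$, and on smooth problems its expected cost exceeds the optimum by $\kappa\epsilon^4+o(\epsilon^4)$. We determine how much of this loss can be removed without that knowledge. We treat control-affine systems with $n$ states, quadratic control cost, a known initial state, and a deterministic value function that is smooth near the optimal trajectory. The noise is additive and nondegenerate, with covariance known up to the factor $\epsilon^2$.

When $\kappa>0$, every memoryless law independent of $\epsilon$ has asymptotically at least $2/(n+2)$ times the loss of MPC along some sequence $\epsilon\to0$. An explicit saturated quadratic law that never replans attains this factor. With $k$ scheduled or self-triggered readings of the state, the minimax factor is $2/(nk+2)$, even if $k$ grows polynomially in $1/\epsilon$. Hence, when $\epsilon$ is known to within a factor of two, loss $\epsilon^{4+\alpha}$ takes $\Theta(\epsilon^{-\alpha})$ readings. We also construct problems where replanning multiplies the loss by nearly $(n+2)/2$, and give conditions under which MPC can or cannot be improved when the whole covariance is unknown.

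## I. INTRODUCTION

This paper concerns the finite horizon control of the system
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $w$ is a Wiener process with covariance $Q$ and $\epsilon$ is small. The aim is to minimize the mean of
$$\mathcal J=\int_0^T\big(l(x_t)+\tfrac12u_t^{\mathsf T}Ru_t\big)dt+c_T(x_T).$$
The *loss* of a controller is the amount by which its mean cost exceeds the optimal one. We ask how small the loss can be when the controller is designed without knowing $\epsilon$.

Mohamed, Chakravorty, Goyal and Wang [1] study two such controllers. Shrinking horizon MPC (MPC-SH) keeps solving the noise-free problem from the current state. The trajectory-optimized perturbation feedback controller (T-PFC) solves it once and adds a linear feedback. Under smoothness assumptions both have loss $O(\epsilon^4)$, and [1] concludes that the deterministic feedback law suffices in practice. The fourth-order estimate goes back to Fleming [2]. Messerer, Baumgärtner, Lucia and Diehl [3] prove it in discrete time.

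If $\epsilon$ is known, fourth order is no barrier. The optimal cost has an asymptotic series in $\epsilon^2$ [2], [4], and its truncations give laws of any order. The first correction shifts the control by a multiple of $\epsilon^2$, as in perturbation methods in economics [5]. A controller that processes the entire continuous path can also recover $\epsilon$, from the quadratic variation. MPC-SH and T-PFC have neither resource, and these results do not say what the best controller of their kind achieves. The regret bounds of [6], [7] address a different unknown, the drift.

**Contributions:** We work under Assumptions A1 and A2 below. MPC-SH then has loss $\kappa\epsilon^4+o(\epsilon^4)$ for an explicit $\kappa$. In the first three items, $Q$ is known and $\kappa>0$.

1. No memoryless law independent of $\epsilon$ has loss $o(\epsilon^4)$. The best coefficient, in the sense of the upper limit as $\epsilon\to0$, is exactly $2\kappa/(n+2)$. With four states, two thirds of the loss of MPC-SH can be removed, and no more.
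2. For laws that use $k$ readings of the state (Definition 1), the minimax coefficient is $2\kappa/(nk+2)$. This remains true for $k$ polynomially large in $1/\epsilon$, so it gives the number of readings needed for each further order.
3. For every $n$ there are problems in which MPC-SH has nearly $(n+2)/2$ times the loss of T-PFC. No larger limiting ratio is possible.
4. When $Q$ is also unknown, we give a condition on analytic problems under which one memoryless law improves on MPC-SH for every $Q\succ0$. We also give a condition under which none does.

Several ingredients are classical. The series is Fleming's. Dividing a sum of $d$ Gaussian squares by $d+2$ gives the best equivariant, and minimax, estimator of the variance [8], [9]. Equivariant rules were used to improve inventory policies in [10]. One of our bounds is a van Trees inequality [11], a tool applied to control in [7]. To our knowledge, the four results above are new. The main step is to reduce nonlinear control by an arbitrary measurable law to variance estimation, with an error that stays negligible as $k$ grows. This requires excluding laws that store information in the state, in the manner of Witsenhausen's example [12].

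Section II states the problem and outlines the argument. Section III contains the perturbation analysis, Section IV the main theorems, and Section V the examples. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. Problem Formulation

Write $\theta=\epsilon^2$, $\langle u,v\rangle_R=u^{\mathsf T}Rv$ and $|u|_R^2=\langle u,u\rangle_R$. A control is *admissible* if it is progressively measurable on some filtered space carrying $w$, and $\int_0^T|u|^2dt<\infty$ almost surely. Let $J^*_\epsilon$ be the infimum of $E\mathcal J$ over admissible controls. The loss is $\Lambda_\epsilon=E\mathcal J-J^*_\epsilon$. Let $\phi(t,x)$ be the value function for $\epsilon=0$.

**Assumption 1 (A1).** *Data.* $R$ and $Q$ are positive definite. The functions $f,g,l,c_T$ are $C^\infty$. Further, $f,g$ are globally Lipschitz, and $l,c_T$ are bounded below and have polynomial growth.

**Assumption 2 (A2).** *Local smoothness.* The noise-free problem has an optimal trajectory $\bar x_t$ from $x_0$, and $\phi$ is $C^\infty$ on a neighborhood of its graph in $[0,T]\times\mathbb R^n$.

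Compared with [1], we ask for more derivatives of $\phi$, but only near one trajectory. Both assumptions are in force throughout.

**Definition 1.** A *law with $k$ readings* has the form
$$u_t=\pi(t,x_{s_1},\dots,x_{s_k}),\qquad 0\le s_1\le\dots\le s_k=t,$$
where $\pi$ is Borel and each $s_j$ is a Borel function of $(t,x_{s_1},\dots,x_{s_{j-1}})$. The class of these laws is $\Pi_k$.

Thus $\Pi_1$ consists of all memoryless laws $\pi(t,x_t)$, and $\Pi_k\subset\Pi_{k+1}$. A law may depend on the problem data, including $x_0$. For each $\epsilon$ we fix an admissible weak solution of the closed loop, and set $\Lambda_\epsilon(\pi)=\infty$ if there is none. Our bounds hold for every choice of solution.

Near $\bar x$, the function $\phi$ solves the deterministic Hamilton–Jacobi–Bellman (HJB) equation. Put
$$u^d=-R^{-1}g^{\mathsf T}\nabla\phi,\qquad b=f+gu^d,\qquad A_t=\partial_xb(t,\bar x_t),\qquad \delta x_t=x_t-\bar x_t .$$
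Then $\dot{\bar x}_t=b(t,\bar x_t)$. Write the Taylor expansion of the deterministic law as
$$u^d(t,\bar x_t+z)=\bar u_t+K_tz+K^{(2)}_t(z)+O(|z|^3),$$
where $K^{(2)}_t$ is homogeneous quadratic. T-PFC is the law $\bar u_t+K_t\delta x_t$. By MPC-SH we mean continuous replanning, which is the law $u^d$. The version in [1] that replans at fixed epochs belongs to $\Pi_2$.

Let $\Phi$ be the transition matrix of $A_t$. Define
$$dZ=A_tZ\,dt+dw,\quad Z_0=0,\qquad \Sigma_t=\operatorname{Cov}Z_t .$$

Consider the points whose integral curves of $b$ remain in the open neighborhood of A2 until time $T$. They form a relatively open, forward invariant set containing the graph of $\bar x$. On this set, let $J^0=\phi$ and solve successively
$$-\partial_tJ^j=b^{\mathsf T}\nabla J^j+\tfrac12\operatorname{tr}(Q\nabla^2J^{j-1})-\tfrac12\sum_{i=1}^{j-1}(\nabla J^i)^{\mathsf T}gR^{-1}g^{\mathsf T}\nabla J^{j-i},\qquad J^j(T,\cdot)=0. \tag{2}$$
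These are linear transport equations, so the $J^j$ are smooth. Fix a closed tube $\mathcal N=\{|x-\bar x_t|\le\rho\}$ inside this set. Let $\tau$ be the first time that $|\delta x_t|=\rho$, or $T$ if there is none.

Each specific law considered here is set to zero outside $\mathcal N$, and Girsanov's theorem gives it a weak solution. By Lemma 1, any other continuation that keeps $E\mathcal J^2$ bounded gives the same asymptotics.

Fix $\alpha\ge0$ and an integer $N$ with $2N\ge\alpha+3$. Define
$$V=\sum_{j=0}^N\theta^jJ^j,\qquad U^\theta=-R^{-1}g^{\mathsf T}\nabla V .$$
By (2), the vector $m_t=\nabla J^1(t,\bar x_t)$ solves
$$-\dot m_t=A_t^{\mathsf T}m_t+\tfrac12\nabla\operatorname{tr}(Q\nabla^2\phi)(t,\bar x_t),\qquad m_T=0. \tag{3}$$
Set
$$a_t=-R^{-1}g(\bar x_t)^{\mathsf T}m_t,\qquad \kappa=\tfrac12\int_0^T|a_t|_R^2\,dt .$$
On $\mathcal N$, for $0\le\vartheta\le1$,
$$U^0=u^d,\qquad \partial_\vartheta U^\vartheta(t,x)=a_t+O(|x-\bar x_t|+\vartheta). \tag{4}$$

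All estimates are for sufficiently small $\epsilon$. Constants $C,c>0$ may depend on the problem and on $N$, but not on $\epsilon$ or $k$.

### B. Heuristic Overview

To leading order, the optimal control is $u^d+\theta a_t$, and the loss of another control is half its integrated squared distance from this one. A control $u^d+\hat\theta a_t$ therefore pays for the squared error of $\hat\theta$ as an estimate of $\theta$. MPC-SH uses the estimate $\hat\theta=0$.

The current state offers a better estimate, because $\delta x_t^{\mathsf T}\Sigma_t^{-1}\delta x_t$ is approximately $\theta\chi_n^2$. The best multiple of this statistic has relative squared error
$$\min_cE(c\chi_n^2-1)^2=\frac2{n+2},\qquad\text{at } c=\frac1{n+2}.$$
With $k$ readings there are $nk$ degrees of freedom.

A law might try to do better by steering the state so that it reveals more about $\theta$. But a loss of order $\epsilon^4$ permits control changes of only order $\epsilon^2$, and noise of order $\epsilon$ masks them.

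## III. A PERTURBATION ANALYSIS OF FEEDBACK WITH AN UNKNOWN NOISE LEVEL

### A. Characterizing the Loss of a Control

For an admissible control, let
$$D=\tfrac12E\int_0^\tau|u_t-U^\theta(t,x_t)|_R^2\,dt .$$

**Lemma 1.** Every admissible control satisfies
$$P(\tau<T)\le C(D+\theta^{N+1}),\qquad \Lambda_\epsilon\ge(1-C\sqrt\epsilon)D-C\theta^{N+1}.$$
If $E\mathcal J^2$ is bounded uniformly in $\epsilon$, as it is for uniformly bounded controls, then also
$$\Lambda_\epsilon\le D+C\theta^{N+1}+CP(\tau<T)^{1/2},$$
with $C$ depending on that bound.

**Lemma 2.** Suppose that $\pi(t,\bar x_t+z)=u^d(t,\bar x_t+z)+h_t(z)+O(|z|^3)$ on $\mathcal N$, where $h_t$ is homogeneous quadratic with bounded Borel coefficients. Then
$$\lim_{\epsilon\to0}\epsilon^{-4}\Lambda_\epsilon(\pi)=\tfrac12\int_0^TE|h_t(Z_t)-a_t|_R^2\,dt. \tag{5}$$
In particular, the limit is $\kappa$ for MPC-SH.

### B. A Feedback Law That Estimates the Noise Level

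Let $d=nk$. At time $t>0$, put $s_j=jt/k$ for $0\le j\le k$, and
$$W_j=\int_{s_{j-1}}^{s_j}\Phi(s_j,s)Q\Phi(s_j,s)^{\mathsf T}ds,\qquad y_{t,j}=W_j^{-1/2}\big(\delta x_{s_j}-\Phi(s_j,s_{j-1})\delta x_{s_{j-1}}\big).$$
Since $\delta x_0=0$, the vector $y_t=(y_{t,1},\dots,y_{t,k})\in\mathbb R^d$ uses $k$ readings. Define $\pi^k\in\Pi_k$ by
$$u_t=U^{\hat\theta_t}(t,x_t),\qquad \hat\theta_t=\min\Big\{1,\frac{|y_t|^2}{d+2}\Big\},\qquad\hat\theta_0=0 .$$
This law does not depend on $\epsilon$.

**Proposition 1.** Uniformly in $1\le k\le\epsilon^{-\alpha}$,
$$\Lambda_\epsilon(\pi^k)=\frac{2\kappa}{nk+2}\,\epsilon^4+O(\epsilon^{9/2}/k).$$
For $k=1$ the same holds for the simpler law
$$u_t=\bar u_t+K_t\delta x_t+K_t^{(2)}(\delta x_t)+a_t\min\Big\{1,\frac{\delta x_t^{\mathsf T}\Sigma_t^{-1}\delta x_t}{n+2}\Big\}. \tag{6}$$

### C. Absence of Signaling in Near-Optimal Control

The next result makes no regularity assumption on the controller.

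**Lemma 3.** For every $C_0$ there is a $C$ such that any admissible control with $\Lambda_\epsilon\le C_0\epsilon^4$ satisfies
$$P(\tau<T)\le C\epsilon^4,\qquad E\sup_{t\le\tau}|\delta x_t|^2\le C\epsilon^2 .$$
Moreover, the laws of the paths $\delta x$ and $\epsilon Z$ on $[0,T]$ are within $C\sqrt\epsilon$ in total variation.

### D. A Lower Bound for Laws with Finitely Many Readings

The error $\sqrt\epsilon$ in Lemma 3 can be much larger than the relative loss $1/k$ that we need to detect. We therefore normalize the estimation error and show that its lower bound survives truncation, uniformly in $d$.

**Lemma 4.** Let $I=[\theta_0,\theta_1]\subset(0,\infty)$ and $\lambda=\ln(\theta_1/\theta_0)>0$. Let $\hat\theta:\mathbb R^d\to I$ be Borel. Given $\theta$, let $y\sim N(0,\theta I_d)$, and put
$$\mathcal E=\frac{d+2}{2}\Big(\frac{\hat\theta(y)}\theta-1\Big)^2 .$$

(a) If $\ln\theta$ is uniform on $\ln I$, then for every $B\ge1$,
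$$E\min\{\mathcal E,B\}\ge1-6\Big(\frac1B+\frac4{\lambda\sqrt d}\Big)^{1/2}.$$

(b) There is a prior on $I$, not depending on $\hat\theta$, under which
$$E\mathcal E\ge\frac{d+2}{d+2+80/\lambda^2}.$$

Suppose the designer knows only that $\eta/L\le\epsilon\le\eta$. Here $L\in(1,\infty]$, and $L=\infty$ means $0<\epsilon\le\eta$. The minimax coefficient is
$$\mathcal M(\eta,L,k)=\inf_{\pi\in\Pi_k}\ \sup_{\eta/L\le\epsilon\le\eta}\epsilon^{-4}\Lambda_\epsilon(\pi).$$
The law may depend on $\eta$ and $L$.

**Proposition 2.** Let $\kappa>0$ and $\eta\to0$.

(a) If $k=k(\eta)\le\eta^{-\alpha}$ and $L=L(\eta)$ satisfy $\sqrt k\,\ln L\to\infty$, then $\mathcal M\ge(1-o(1))\,2\kappa/(nk+2)$.

(b) If $k$ and $L\in(1,\infty)$ are fixed, then $\liminf\mathcal M\ge2\kappa/(nk+2+20/\ln^2L)$.

## IV. THE OPTIMAL IMPROVEMENT OF SHRINKING HORIZON MODEL PREDICTIVE CONTROL

The law (6) is computed along a single trajectory.

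> **Algorithm 1: Variance-corrected perturbation feedback**
>
> 1. Solve the noise-free problem once to obtain $(\bar x_t,\bar u_t)$.
> 2. Integrate backward the equations for the first three derivatives of $\phi$ along $\bar x$, as in [1, Sec. III-C]. This gives $K_t$, $K_t^{(2)}$ and $A_t$.
> 3. Integrate (3) backward to obtain $a_t$.
> 4. Integrate $\dot\Sigma=A_t\Sigma+\Sigma A_t^{\mathsf T}+Q$ forward from $\Sigma_0=0$.
> 5. Apply (6).

These are $O(n^3)$ scalar ordinary differential equations, solved in successive blocks. No grid on the state space is needed.

**Theorem 1.** *Minimax loss.* Assume A1, A2 and $\kappa>0$, and fix $\alpha\ge0$. If $\eta\to0$ with $k\le\eta^{-\alpha}$ and $\sqrt k\,\ln L\to\infty$, then
$$\mathcal M(\eta,L,k)=(1+o(1))\frac{2\kappa}{nk+2}.$$
For fixed $k$ and fixed $L\in(1,\infty)$,
$$\frac{2\kappa}{nk+2+20/\ln^2L}\le\liminf_{\eta\to0}\mathcal M\le\limsup_{\eta\to0}\mathcal M\le\frac{2\kappa}{nk+2}.$$

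*Proof:* Every $\epsilon\le\eta$ satisfies $k\le\epsilon^{-\alpha}$, where for fixed $k$ we take $\alpha=1$ and $\eta$ small. Proposition 1 gives the upper bounds and Proposition 2 the lower bounds. ∎

In particular, with a bounded number of readings, any fixed relative uncertainty in $\epsilon$ forces a fourth-order loss.

**Corollary 1.** Assume A1, A2 and $\kappa>0$. Every Borel law $\pi(t,x)$ that is independent of $\epsilon$ satisfies
$$\limsup_{\epsilon\to0}\frac{\Lambda_\epsilon(\pi)}{\Lambda_\epsilon(\text{MPC-SH})}\ge\frac2{n+2}.$$
For Algorithm 1 the ratio converges to $2/(n+2)$.

*Proof:* Take $k=1$ and $L=\infty$ in Theorem 1, and use Lemma 2 and Proposition 1. ∎

**Corollary 2.** Assume A1, A2 and $\kappa>0$, and let $\alpha>0$. The least $k$ for which some law in $\Pi_k$ has loss at most $\epsilon^{4+\alpha}$ for all $\epsilon\in[\eta/2,\eta]$ is $\Theta(\eta^{-\alpha})$ as $\eta\to0$.

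*Proof:* Apply Theorem 1, with exponent $\alpha+1$, to $k=\lceil c\eta^{-\alpha}\rceil$. It gives $\mathcal M\sim2\kappa\eta^\alpha/(nc)$. This is below $(\eta/2)^\alpha$ for large $c$ and above $\eta^\alpha$ for small $c$. Since the classes $\Pi_k$ are nested, the claim follows. ∎

**Unknown covariance.** Algorithm 1 uses $Q$, whereas MPC-SH does not. Write $a_t(Q)$, $\kappa(Q)$ and $\Sigma_t(Q)$ to show the dependence. Both $a_t$ and $\Sigma_t$ are linear in $Q$, so all three are defined for every symmetric $Q$.

**Theorem 2.** Assume A1 and A2, and consider memoryless laws that depend on neither $\epsilon$ nor $Q$.

(a) Suppose that $f,g,l,c_T$ are real analytic and that $\kappa(Q)>0$ for every nonzero $Q\succeq0$. Then there are one such law $\pi$ and a constant $c_*<1$ with
$$\lim_{\epsilon\to0}\epsilon^{-4}\Lambda_\epsilon(\pi)\le c_*\kappa(Q)\qquad\text{for every }Q\succ0.$$

(b) Suppose that $\kappa(Q_0)=0$ for some $Q_0\succ0$. Then any such law that, like MPC-SH, has loss $o(\epsilon^4)$ under $Q_0$ satisfies
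$$\liminf_{\epsilon\to0}\epsilon^{-4}\Lambda_\epsilon(\pi)\ge\kappa(Q)\qquad\text{for every }Q\succ0.$$

## V. EXAMPLES

### A. The Scalar Benchmark

The nonlinear example of [1] has $f=-\cos x$, $g=R=1$, $l=50x^2$, $c_T=250x^2$ and $T=x_0=1$. We check that Theorem 1 applies.

The noise-free cost from $(t,x)$ equals
$$\int_t^T\big(\tfrac12\dot x_s^2+50x_s^2+\tfrac12\cos^2x_s\big)ds+250x_T^2+\sin x_T-\sin x .$$
The running and terminal potentials have positive second derivatives. The backward characteristic map $x_T\mapsto x_t$ therefore has derivative at least one. It is a diffeomorphism, so $\phi$ is smooth and A2 holds.

The straight path from $1$ to $0$ costs less than $18$, so $|\bar x_T|<1$. Let $S_t=\phi_{xxx}(t,\bar x_t)$. Differentiating the HJB equation three times at $t=T$ gives
$$S_T=0,\qquad \dot S_T=500(\bar x_T\sin\bar x_T-3\cos\bar x_T)\ne0 .$$
By (3), $a_t=-m_t$ is not identically zero, so $\kappa>0$. Algorithm 1 thus removes one third of the leading loss of MPC-SH, which is optimal in the sense of Corollary 1.

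### B. Replanning Can Hurt by the Factor $(n+2)/2$

Let $g(x)$ and $\phi(x)$ be trigonometric polynomials. Take $R=I$, $x_0=0$ and
$$f=-\sin x+gg^{\mathsf T}\nabla\phi,\qquad l=\tfrac12|g^{\mathsf T}\nabla\phi|^2-f^{\mathsf T}\nabla\phi,\qquad c_T=\phi, \tag{7}$$
where $\sin x$ acts on each component. Then $\phi$ solves the deterministic HJB equation and is the value function, so A1 and A2 hold. Also $b=-\sin x$, $\bar x=0$ and $A_t=-I$. Hence
$$\Sigma_t=\tfrac12(1-e^{-2t})Q,\qquad a_t=-\tfrac12(1-e^{t-T})\,g(0)^{\mathsf T}\nabla\operatorname{tr}(Q\nabla^2\phi)(0).$$

**Proposition 3.** In (7), take one input, $Q=I$, $\phi=\sin x_1$ and
$$g(x)=\Big(2-\cos x_1+\frac2{n+2}\sum_{i=1}^n(1-\cos x_i)\Big)e_1 .$$
Then
$$\lim_{T\to\infty}\lim_{\epsilon\to0}\frac{\Lambda_\epsilon(\text{MPC-SH})}{\Lambda_\epsilon(\text{T-PFC})}=\frac{n+2}2 .$$
In every problem satisfying A1, A2 and $\kappa>0$, the inner limit is at most $(n+2)/2$.

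*Proof:* Here $u^d=-1-|x|^2/(n+2)+O(|x|^4)$. So T-PFC is the constant input $-1$, and Lemma 2 applies with $h_t(z)=|z|^2/(n+2)$. We have $a_t=\frac12(1-e^{t-T})$ and $\Sigma_t=\sigma_tI$, where $\sigma_t=\frac12(1-e^{-2t})$. Thus (5) equals
$$\frac12\int_0^T\Big(\frac{n(\sigma_t^2-2\sigma_ta_t)}{n+2}+a_t^2\Big)dt=\frac T{4(n+2)}+O(1),$$
while $\kappa=T/8+O(1)$. The last assertion follows from Lemma 2 and Corollary 1. ∎

### C. Both Cases of Theorem 2 Occur

Take $g=I$ in (7). For $\phi=\sum_i\sin x_i$ and $t<T$, the vector $a_t(Q)$ is a positive multiple of the diagonal of $Q$. This diagonal is nonzero for every nonzero $Q\succeq0$, so case (a) holds.

For $n=2$ and $\phi=\sin x_1\,(2-\cos x_2)$, the vector $a_t(Q)$ is a multiple of $(Q_{11}-Q_{22},\,-2Q_{12})$. Case (b) holds with $Q_0=I$.

## VI. CONCLUSION

Under A1, A2 and $\kappa>0$, the fourth order in [1] cannot be improved by any law that is independent of $\epsilon$ and uses a fixed number of readings. When $Q$ is known, the constant can be improved by exactly the factor $2/(nk+2)$.

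The results are asymptotic for a fixed problem, and the improved laws use the initial state. The lower bound uses $Q\succ0$. It does not cover reading times triggered by continuous monitoring of the path, since such a time can itself carry information about $\epsilon$. Theorem 2 leaves open the best $c_*$, and the case in which the only nonzero $Q\succeq0$ with $\kappa(Q)=0$ are singular.

## APPENDIX: DETAILED PROOFS

Put $w^*=\sup_{t\le T}|w_t|$, so that $\sup_t|Z_t|\le Cw^*$. For any admissible control and $t\le\tau$, Taylor's theorem gives $d\,\delta x=(A_t\delta x+r_t)dt+\epsilon\,dw$, that is,
$$\delta x_t=\epsilon Z_t+\int_0^t\Phi(t,s)r_s\,ds,\qquad |r_t|\le C\big(|\delta x_t|^2+|u_t-u^d(t,x_t)|\big). \tag{8}$$
Since $|\delta x_t|\le\rho$, Gronwall's inequality and (4) yield
$$\sup_{t\le\tau}|\delta x_t|\le C\Big(\epsilon w^*+\theta+\int_0^\tau|u_t-U^\theta|\,dt\Big). \tag{9}$$
For a process $X$, we write $\|X_t\|_p$ for the $L^p$ norm of $X_t\mathbf 1_{\{t<\tau\}}$. Constants in such bounds may depend on $p$.

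**Proof of Lemma 1.** Let $\mathcal W=\{\epsilon w^*\le\sqrt\epsilon\}$, so that $P(\mathcal W^c)\le Ce^{-c/\epsilon}$. On $\mathcal W\cap\{\tau<T\}$, (9) forces $\int_0^\tau|u-U^\theta|_R^2dt\ge c$. Hence
$$P(\tau<T)\le CD+Ce^{-c/\epsilon}, \tag{10}$$
which gives the first claim.

Completing the square and using (2), we have on $\mathcal N$
$$\partial_tV+\nabla V^{\mathsf T}(f+gu)+\tfrac\theta2\operatorname{tr}(Q\nabla^2V)+l+\tfrac12|u|_R^2=\tfrac12|u-U^\theta|_R^2+O(\theta^{N+1}).$$
The remainder does not depend on $u$. Since $\nabla V$ is bounded on $\mathcal N$, Itô's formula on $[0,\tau]$ gives
$$E\mathcal J=V(0,x_0)+D+E\mathcal R+O(\theta^{N+1}), \tag{11}$$
where
$$\mathcal R=\int_\tau^T\big(l+\tfrac12|u|_R^2\big)dt+c_T(x_T)-V(\tau,x_\tau).$$
We have $\mathcal R=0$ when $\tau=T$, and always $-C\le\mathcal R\le\mathcal J+C$. If $D=\infty$, the loss is infinite, so assume $D<\infty$.

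We claim that $\mathcal R\ge-C\sqrt\epsilon$ on $\mathcal W$. If $\int_\tau^T|u|^2dt$ exceeds a suitable constant, then $\mathcal R\ge0$, because the costs are bounded below. Otherwise, apply the same input path to the noise-free system from $(\tau,x_\tau)$. By Gronwall's inequality, its trajectory stays in a fixed compact set and within $C\sqrt\epsilon$ of $x$. Its cost is at least $\phi(\tau,x_\tau)=V(\tau,x_\tau)+O(\theta)$. The claim follows because $l$ and $c_T$ are locally Lipschitz.

Thus $E\mathcal R\ge-C\sqrt\epsilon\,P(\tau<T)-CP(\mathcal W^c)$. By (10) and (11),
$$E\mathcal J\ge V(0,x_0)+(1-C\sqrt\epsilon)D-C\theta^{N+1}. \tag{12}$$
If $E\mathcal J^2$ is bounded, Cauchy–Schwarz gives $E\mathcal R\le CP(\tau<T)^{1/2}$. Bounded controls have this property by A1.

The law $U^\theta$ is bounded and has $D=0$. Applying (10) and (11) to it, and (12) to all controls, gives $J^*_\epsilon=V(0,x_0)+O(\theta^{N+1})$. Subtracting this from (11) and (12) finishes the proof. ∎

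**Proof of Lemma 2.** Here $|r_t|\le C|\delta x_t|^2\le C|\delta x_t|$ before $\tau$. By (8) and Gronwall's inequality,
$$\sup_{t\le\tau}|\delta x_t|\le C\epsilon w^*,\qquad \sup_{t\le\tau}|\delta x_t-\epsilon Z_t|\le C(\epsilon w^*)^2 .$$
So $P(\tau<T)$ is exponentially small. By (4),
$$\|u_t-U^\theta-\theta(h_t(Z_t)-a_t)\|_2\le C\epsilon^3 .$$
Hence $\theta^{-2}D$ converges to the right side of (5), and Lemma 1 applies. ∎

**Proof of Proposition 1.** Define $\zeta_t$ by the formula for $y_t$, with $Z$ in place of $\delta x$. Then $\zeta_t\sim N(0,I_d)$. Since $W_j\succeq c(t/k)I$, (8) and Cauchy–Schwarz give, for $t<\tau$,
$$y_t=\epsilon\zeta_t+e_t,\qquad |e_t|^2\le C\int_0^t|r_s|^2ds,\qquad |r_t|\le C(|\delta x_t|^2+\hat\theta_t). \tag{13}$$

*Moments.* Because $\hat\theta_t\le1$, we have $\hat\theta_t\le\hat\theta_t^{1/2}\le|y_t|/\sqrt d$. Hence $|r_t|\le C(|\delta x_t|+|y_t|/\sqrt d)$. For $p\ge2$ put $F(t)=\|\delta x_t\|_p^2+\|y_t\|_p^2/d$. This is bounded, since $r$ is bounded. Minkowski's inequality in (8) and (13) gives
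$$F(t)\le C\theta+C\int_0^tF(s)\,ds,$$
so $F\le C\theta$. As this holds for every $p$, (13) gives
$$\|\hat\theta_t\|_p+\|r_t\|_p+\|e_t\|_p\le C\theta .$$
By (8), $\sup_{t\le\tau}|\delta x_t|$ is $O(\epsilon)$ in every $L^p$. Therefore $P(\tau<T)=O(\epsilon^p)$ for every $p$.

*The estimate of $\theta$.* Put $\xi_t=|\zeta_t|^2/(d+2)-1$. Then
$$E\xi_t^2=\frac2{d+2},\qquad (E|\xi_t|^p)^{1/p}\le\frac C{\sqrt d}.$$
The term $(2\epsilon|\zeta_t||e_t|+|e_t|^2)/(d+2)$ has norm $O(\epsilon^3/\sqrt d)$. Saturation at $1$ changes the estimate by at most $(|y_t|^2/d)^{N+1}$, which has norm $O(\theta^{N+1})$. Our choice of $N$ ensures $\theta^{N+1}\le\epsilon^5/k$. Hence
$$\|\hat\theta_t-\theta-\theta\xi_t\|_p\le C\epsilon^3/\sqrt d .$$

*The loss.* By (4),
$$u_t-U^\theta=(\hat\theta_t-\theta)\big(a_t+O(|\delta x_t|+\theta+\hat\theta_t)\big).$$
So $\|u_t-U^\theta-\theta\xi_ta_t\|_2\le C\epsilon^3/\sqrt d$. Removing the indicator of $\{t<\tau\}$ from $E\xi_t^2$ changes it by at most $Cd^{-1}P(\tau<T)^{1/2}$. Thus
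$$D=\frac{2\kappa\theta^2}{d+2}+O(\epsilon^5/d),$$
and Lemma 1 gives the result.

The law (6) differs from $\pi^1$ by $O(|\delta x_t|^3+\hat\theta_t|\delta x_t|+\hat\theta_t^2)$. It also satisfies (13), so the same moment bounds hold and this difference has norm $O(\epsilon^3)$. The rest of the proof is unchanged. ∎

**Proof of Lemma 3.** Lemma 1 gives $D\le C\theta^2$ and $P(\tau<T)\le C\theta^2$. The second moment bound then follows from (9).

Put $v_t=r_t/\epsilon$. By (8) and (4),
$$E\Big(\int_0^\tau|v_t|^2dt\Big)^{1/2}\le\frac C\epsilon\Big(E\sup_{t\le\tau}|\delta x_t|^2+\sqrt D+\theta\Big)\le C\epsilon .$$
Let $\tau'$ be the minimum of $\tau$ and the first time that $\int_0^t|v|^2ds=\epsilon$. Markov's inequality gives $P(\tau'<T)\le C\sqrt\epsilon$. Define
$$dY=(A_tY+v_t\mathbf 1_{\{t<\tau'\}})dt+dw,\qquad Y_0=0 .$$
On $\{\tau'=T\}$, the paths $\epsilon Y$ and $\delta x$ coincide.

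The added drift has energy at most $\epsilon$. By Girsanov's theorem there is an equivalent measure $\tilde P$ under which $Y$ has the law of $Z$, and
$$\mathrm{KL}(P\,\|\,\tilde P)=\tfrac12E\int_0^{\tau'}v^{\mathsf T}Q^{-1}v\,dt\le C\epsilon .$$
Pinsker's inequality and the bound on $P(\tau'<T)$ complete the proof. ∎

**Proof of Lemma 4.** Let $G_\theta$ be the density of $y$ given $\theta$, and put $\chi=|y|^2/\theta$.

(a) We may assume $E\min\{\mathcal E,B\}\le1$. On $(0,\infty)\times\mathbb R^d$, consider
$$\tilde P(d\theta,dy)=\lambda^{-1}\mathbf 1_{\{|y|^2/d\in I\}}\,G_\theta(y)\,dy\,\frac{d\theta}\theta .$$
This is a probability measure, as is seen by fixing $y/\sqrt\theta$ and integrating over $\theta$. In the variables $(\chi,y)$ its density is proportional to
$$\chi^{d/2-1}e^{-\chi/2}\,|y|^{-d}\,\mathbf 1_{\{|y|^2/d\in I\}}.$$
So under $\tilde P$, the variable $\chi\sim\chi^2_d$ is independent of $y$, and $\ln(|y|^2/d)$ is uniform on $\ln I$.

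By the standard digamma and trigamma bounds, $\ln(\chi/d)$ has mean in $[-2/d,0]$ and variance at most $2/d+4/d^2$. Therefore
$$\tilde P(\theta\notin I)\le\frac{\tilde E|\ln(\chi/d)|}\lambda\le\frac4{\lambda\sqrt d}.$$
On $\{\theta\in I\}$, the measure $\tilde P$ is at most the joint law in the statement. For $H=\{\theta\in I,\ \mathcal E<B\}$, it follows that
$$\tilde P(H^c)\le\frac1B+\frac4{\lambda\sqrt d},\qquad E\min\{\mathcal E,B\}\ge\tilde E[\mathcal E\mathbf 1_H]. \tag{14}$$

Now condition on $y$ under $\tilde P$. Then $\hat\theta/\theta=c\chi$ for a constant $c$, and $\mathbf 1_H=\iota(\chi)$ is a function of $\chi$. Put $\mu_j=E[\chi^j\iota(\chi)]$. Minimizing over $c$ and using $\mu_2\le d(d+2)$ gives
$$E[(c\chi-1)^2\iota(\chi)]\ge\frac{\mu_0\mu_2-\mu_1^2}{d(d+2)} .$$
Let $\chi'$ be an independent copy of $\chi$. We have $E(\chi-\chi')^2=4d$ and $E(\chi-\chi')^4=48d^2+96d\le144d^2$. Hence
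$$\begin{aligned}\mu_0\mu_2-\mu_1^2&=\tfrac12E[(\chi-\chi')^2\iota(\chi)\iota(\chi')]\\&\ge2d-E[(\chi-\chi')^2(1-\iota(\chi))]\ \ge\ 2d-12d\sqrt{1-\mu_0}.\end{aligned}$$
Thus $\tilde E[\mathcal E\mathbf 1_H\mid y]\ge1-6\tilde P(H^c\mid y)^{1/2}$. Jensen's inequality and (14) prove (a).

(b) Give $s=\ln\theta$ the density $q(s)\propto(s-\ln\theta_0)^2(\ln\theta_1-s)^2$ on $\ln I$. It satisfies $\int q'^2/q=40/\lambda^2$. Let
$$S=\partial_s\ln\big(e^{-s}q(s)G_{e^s}(y)\big)=\frac{\chi-d}2+\frac{q'(s)}{q(s)}-1 .$$
Since $q$ vanishes at both endpoints, integration in $s$ gives $E[S\hat\theta/\theta]=0$. Also $ES=-1$ and $ES^2=d/2+1+40/\lambda^2$. So $E[S(\hat\theta/\theta-1)]=1$, and Cauchy–Schwarz proves (b). ∎

**Proof of Proposition 2.** If $L=\infty$, replace it by $1/\eta$, which can only decrease $\mathcal M$. In case (b), take $\alpha=1$. Put $I=[\eta^2/L^2,\eta^2]$, so that $\lambda=2\ln L$.

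Let $\pi\in\Pi_k$ and $M_\pi=\sup_{\theta\in I}\theta^{-2}\Lambda_\epsilon(\pi)$. We may assume $M_\pi\le\kappa$. Lemma 3 then applies uniformly over $\theta\in I$. Fix $\nu\in(0,1)$ and $B\ge1$, and let $\mathcal T=\{t\in(0,T):|a_t|_R\ge\nu\}$.

*Step 1: the law defines an estimator.* Let $t\in\mathcal T$ and $|\delta x_t|\le\sqrt\eta$. Define
$$\psi(\vartheta)=\langle U^\vartheta(t,x_t),a_t\rangle_R .$$
By (4), $\psi'\ge(1-\nu)|a_t|_R^2$ on $I$ for small $\eta$. Let $\hat\theta_t$ be the unique point of $I$ at which $\psi$ is closest to $\langle u_t,a_t\rangle_R$. If $|\delta x_t|>\sqrt\eta$, set $\hat\theta_t=\eta^2$.

Since $x_t$ is one of the readings, $\hat\theta_t$ is a Borel function of $t$ and the readings, and it is the same function for every $\theta$. When $|\delta x_t|\le\sqrt\eta$, we have for every $\theta\in I$
$$|u_t-U^\theta|_R\ge\frac{|\psi(\hat\theta_t)-\psi(\theta)|}{|a_t|_R}\ge(1-\nu)|a_t|_R\,|\hat\theta_t-\theta| . \tag{15}$$

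*Step 2: passage to the Gaussian process.* Let $\mathcal E_t=\frac{d+2}2(\hat\theta_t/\theta-1)^2$. Write $E^0_\theta$ for the expectation when the readings are taken from the path $\bar x+\sqrt\theta Z$.

By Lemma 3, the event $\{t<\tau,\ |\delta x_t|\le\sqrt\eta\}$ fails with probability $O(\eta)$. The same lemma shows that replacing $E$ by $E^0_\theta$ changes the mean of $\min\{\mathcal E_t,B\}$ by $O(B\sqrt\eta)$. Also $d\,\theta^{N-1}\le n\eta$. Lemma 1 and (15) therefore give, for every $\theta\in I$,
$$\frac{d+2}2M_\pi\ge(1-\nu)^2\int_{\mathcal T}\tfrac12|a_t|_R^2\,E^0_\theta\min\{\mathcal E_t,B\}\,dt-CB\sqrt\eta . \tag{16}$$

*Step 3: counting degrees of freedom.* Fix $t$. The time $s_j$ is determined by the earlier readings. By the strong Markov property, the readings of $\delta x=\sqrt\theta Z$ can therefore be generated recursively as
$$\delta x_{s_j}=\Phi(s_j,s_{j-1})\delta x_{s_{j-1}}+W_j^{1/2}y_j,\qquad s_0=0 .$$
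Here $(y_1,\dots,y_k)\sim N(0,\theta I_d)$, and $W_j$ is as in Section III-B with the present times. The recursion does not involve $\theta$ except through $y$. So $\hat\theta_t$ is an estimator of the kind in Lemma 4.

For (a), average (16) over the prior of Lemma 4(a). Since $\lambda\sqrt d\to\infty$,
$$\liminf_{\eta\to0}\frac{d+2}2\mathcal M\ge(1-\nu)^2(1-6B^{-1/2})\int_{\mathcal T}\tfrac12|a_t|_R^2\,dt .$$
Let $B\to\infty$ and $\nu\to0$. The right side tends to $\kappa$.

For (b), take $B=(d+2)L^4$, which makes the truncation inactive. Average (16) over the prior of Lemma 4(b), and let $\eta\to0$ and then $\nu\to0$. ∎

**Proof of Theorem 2.** (a) The functions $a(Q)$ with $Q\succeq0$ and $\operatorname{tr}Q=1$ form a compact convex subset of $L^2[0,T]$ that does not contain zero. Let $a^*$ be its element of least $R$-weighted norm. Then, for some $c>0$,
$$\int_0^T\langle a^*_t,a_t(Q)\rangle_R\,dt\ge2c\operatorname{tr}Q\qquad\text{for all }Q\succeq0 .$$

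The trajectory $\bar x_t$, and the gradient and Hessian of $\phi$ along it, solve the characteristic and Riccati equations, whose right sides are analytic. So $A_t$ is analytic on $[0,T]$, and so is the linear map $Q\mapsto\Sigma_t(Q)$. This map is $t\,\mathrm{Id}+O(t^2)$ near $t=0$. It is therefore invertible for all but finitely many $t$.

Choose a compact set $\mathcal T\subset(0,T]$ on which the map is invertible, with complement so small that the integral above, taken over $\mathcal T$, is at least $c\operatorname{tr}Q$. For $t\in\mathcal T$, let $M_t$ be the symmetric matrix satisfying $\operatorname{tr}(M_t\Sigma_t(Q))=\operatorname{tr}Q$ for all symmetric $Q$. These matrices are bounded.

Use the law $u^d+h_t(\delta x_t)$, where $\beta>0$ and
$$h_t(z)=\beta\,\mathbf 1_{\mathcal T}(t)\,(z^{\mathsf T}M_tz)\,a_t^* .$$
It depends on neither $\epsilon$ nor $Q$. By Lemma 2, its loss coefficient is at most
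$$\kappa(Q)-(\beta c-C\beta^2)(\operatorname{tr}Q)^2,$$
with $c$ and $C$ independent of $Q$. Take $\beta$ small and use $\kappa(Q)\le C(\operatorname{tr}Q)^2$.

(b) Put $F_\epsilon(t,z)=\theta^{-1}(\pi-u^d)(t,\bar x_t+\epsilon z)$ for $|\epsilon z|\le\rho$, and $F_\epsilon=0$ otherwise. Under any $Q\succ0$, (4) gives for $t<\tau$
$$\theta^{-1}(u_t-U^\theta)=F_\epsilon(t,\delta x_t/\epsilon)-a_t(Q)+O(|\delta x_t|+\theta). \tag{17}$$

Under $Q_0$ we have $a_t=0$, and Lemma 1 gives $D=o(\theta^2)$. By (17) and Lemma 3, $F_\epsilon(t,Z_t)\to0$ in $dt\otimes P$ measure. For every $Q\succ0$ and $t>0$, the vector $Z_t$ has a positive density. The corresponding finite measures on $(t,z)$ are equivalent, so the same convergence holds under every $Q\succ0$.

Now fix $Q\succ0$ and a sequence $\epsilon\to0$ along which $\epsilon^{-4}\Lambda_\epsilon$ is bounded. If there is no such sequence, the claim is trivial. Lemma 3 and (17) show that $\theta^{-1}(u_t-U^\theta)\mathbf 1_{\{t<\tau\}}\to-a_t(Q)$ in measure. Fatou's lemma gives $\liminf\theta^{-2}D\ge\kappa(Q)$, and Lemma 1 completes the proof. ∎
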